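\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem*}{\bfseries Theorem}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{assumption}{\bfseries Assumption}
\newtheorem{definition}{\bfseries Definition}
\newcommand{\iprod}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\H{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Optimal Gradient Averaging for Byzantine Fault-Tolerant D-SGD with Comparative Gradient Elimination (CGE)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies comparative gradient elimination (CGE), a filter that protects distributed stochastic gradient descent (D-SGD) against $f$ Byzantine agents out of $n$ by discarding the $f$ longest vectors. Gupta, Liu and Vaidya proposed averaging each agent's gradients exponentially before filtering, as an inexpensive substitute for larger batches. We determine how much \emph{any} moving average can save. For $1\le f<n/3$, let $q=\pi/(\pi+\arccos\frac{f}{n-2f})$. On $\lambda$-strongly convex losses with condition number $\kappa$ and gradient variance $\sigma^2$, every choice of averaging weights, constant step-size and batch-size needs $\Omega(\kappa^{q})$ iterations and $\Omega(\kappa^{3q-2}\sigma^2/(\lambda^2\epsilon))$ samples per agent to guarantee squared error $\epsilon$. For exponential weights both exponents are $1$, as they are with no averaging. We also show that a \emph{fractional power} of exponential averaging meets both general lower bounds up to powers of $\log\kappa$. For example, when a quarter of the agents are faulty, the factor $\kappa$ in the sample cost can be reduced to $\kappa^{1/4}$ and no further.
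\end{abstract}

\section{Introduction}
A gradient-filter cannot tell a faulty vector from a noisy one, so its accuracy depends on the variance of its inputs. Larger batches reduce that variance at the cost of more samples. Averaging an agent's past gradients reduces it with no new samples, but old gradients were computed at outdated points. Gupta, Liu and Vaidya~\cite{glv} combined exponential averaging with their CGE filter and observed clear gains in experiments. They did not analyze the combination. We ask how large the gain can be, for exponential weights or for any others.

{\bf Learning problem:} A trusted server and $n$ agents work in synchronous iterations to minimize an expected loss $Q(w)=\E_{\mathsf z\sim\mathcal D}\,\ell(w,\mathsf z)$ over $w\in\R^d$. The non-faulty agents draw independent samples from $\mathcal D$. A fixed set of at most $f$ agents is Byzantine. These agents know the problem and all the samples drawn so far, and they may send anything. We take $1\le f<n/3$. Beyond this range, slightly shortened and reversed copies of the correct vector are enough to stall CGE.

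{\bf Averaging before filtering:} The server keeps a moving average of each agent's gradients, applies CGE to the $n$ averages, and steps along the result. A \emph{design} consists of a batch-size $k$, a step-size $\eta$ and the averaging weights. It may be tuned to all the parameters of the problem class.

\subsection{Summary of our contributions}
Let $\kappa$ be the condition number of $Q$, and define
\begin{align}
\alpha=\frac{f}{n-2f},\quad \gamma_*=\frac{\arccos\alpha}{\pi},\quad q=\frac1{1+\gamma_*}. \label{eqn:q}
\end{align}
As $f/n$ grows from $0$ to $1/3$, $q$ grows from $2/3$ to $1$. A tilde in asymptotic notation hides powers of $\log\kappa$ and factors that depend only on $f/n$.

\smallskip
\noindent\fbox{\begin{minipage}{0.46\textwidth}
\begin{theorem*}[Informal]
To halve the initial distance to the minimum, with an error floor of $\epsilon$, the best design needs $\widetilde\Theta(\kappa^q)$ iterations and
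\[\widetilde\Theta\Big(\kappa^q+\kappa^{3q-2}\,\frac{\sigma^2}{\lambda^2\epsilon}\Big)\]
samples per agent.
\end{theorem*}
\end{minipage}}
\smallskip

\begin{itemize}
\setlength{\itemsep}{0.3em}
\item {\bf A lower bound for all weights:} Theorem~\ref{thm:lower} covers every design and loses no logarithmic factor. Since $3q-2>0$, even one faulty agent forces a polynomial dependence on $\kappa$ in the statistical term.
\item {\bf The limit of exponential averaging:} For exponential weights the lower bounds hold with $q$ replaced by $1$. Mini-batching with no averaging already attains these exponents.
\item {\bf Optimal weights:} Theorem~\ref{thm:upper} attains the general lower bound by raising the generating function of exponential averaging to a power just below $\gamma_*$. For $n=40$ and $f=8$, the main experimental setting of~\cite{glv}, the exponent in the statistical term falls from $1$ to about $0.155$.
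\end{itemize}

\subsection{Comparisons with Related Work}
\begin{itemize}
\setlength{\itemsep}{0.3em}
\item {\bf Guarantees for CGE:} The theorem of~\cite{glv} concerns CGE without averaging and assumes $f/n<1/(2+\kappa)$. Our results hold for all $f<n/3$ and do not rely on that theorem.
\item {\bf Averaging with other filters:} Exponential averaging is analyzed in~\cite{karimireddy,resam,poisoning,ruan} for filters whose error vanishes when the non-faulty inputs agree. CGE lacks this property, and is explicitly left out of the theory in~\cite{resam}. The upper and lower bounds of~\cite{poisoning} match when $\kappa$ is bounded. We know of no earlier result that optimizes over the averaging weights. Algorithms outside the present template can avoid a polynomial factor of $\kappa$ in the statistical term; see~\cite{alistarh} for bounded noise.
\item {\bf Relative gradient errors:} When each \emph{gradient} has a small relative error $\alpha$, about $\sqrt\kappa+\alpha^2\kappa$ iterations suffice~\cite{gaucher,vtg}. Vasin and Gasnikov~\cite{vg} use potential theory and quadratic losses to obtain a lower bound with exponent $\pi/(2\pi-2\arcsin\alpha)$ in that model. CGE instead admits a relative error in the \emph{step}, after the averaging. Those results therefore do not apply here, and they do not address how much sampling noise an average can remove.
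\end{itemize}

Our proofs borrow several tools. We express convexity through the multipliers of Zames and Falb~\cite{zf}, which were brought to optimization in~\cite{lrp}. That such multipliers become necessary in high dimension is known in control theory~\cite{ks}. We prove the version we need, building losses from periodic orbits as in~\cite{gtd}. Expanding the logarithm of a multiplier is a device from the theory of random walks~\cite{spitzer}. The upper bound uses an inequality of Kato~\cite{kato}. The main new step is Lemma~\ref{lem:ratio}, which extracts the sharp exponent for arbitrary weights.

\section{Algorithm and Results}
A design is a triple $(k,\eta,a)$, where $k\ge1$ is an integer, $\eta>0$, and $a=(a_0,a_1,\ldots)$ is a nonnegative sequence with $a_0>0$ and $\sum_j a_j=1$.

\smallskip
\noindent\fbox{\begin{minipage}{0.46\textwidth}
{\bf Algorithm 1: D-SGD with averaging and CGE.} Starting from $w^0$, repeat for $t=0,1,\ldots$

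\smallskip
$\diamond$ {\bf Step S1 (averaging):} Each non-faulty agent $i$ sends the mean $g_i^t$ of $\nabla\ell(w^t,\cdot)$ over $k$ fresh samples. A faulty agent sends any vector. For every $i$, the server forms
\[h_i^t=\textstyle\sum_{j=0}^t a_j\,g_i^{t-j}.\]

$\diamond$ {\bf Step S2 (CGE):} Let $I_t$ index the $n-f$ shortest of these averages, with ties broken arbitrarily. Then
\[w^{t+1}=w^t-\eta\textstyle\sum_{i\in I_t}h_i^t.\]
\end{minipage}}
\smallskip

The exponential averaging of~\cite{glv} has $a_j=(1-\beta)\beta^j$ with $\beta\in[0,1)$. We define \emph{fractional averaging} of order $\gamma\in[0,1]$ by
\begin{align}
\sum_{j\ge0}a_jz^j=\Big(\frac{1-\beta}{1-\beta z}\Big)^{\gamma}. \label{eqn:frac}
\end{align}
Thus $a_0=(1-\beta)^\gamma$ and $a_j=\beta a_{j-1}(j-1+\gamma)/j$. Order $0$ is no averaging, and order $1$ is exponential averaging.

\subsection{Lower Bound}
We use the assumptions of~\cite{glv}. Since we count samples, the variance bound refers to a single sample.

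\begin{assumption}[Bounded variance]
For every $w$, $\nabla\ell(w,\mathsf z)$ has mean $\nabla Q(w)$, and $\E\norm{\nabla\ell(w,\mathsf z)-\nabla Q(w)}^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Lipschitz smoothness]
$\nabla Q$ is $\mu$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong convexity]
$Q$ is $\lambda$-strongly convex.
\end{assumption}

Let $w^*$ be the minimizer of $Q$. Throughout, $\kappa=\mu/\lambda\ge3$.

\begin{definition}\label{def:acc}
Fix $n,f,\lambda,\mu,\sigma$ and $\epsilon>0$. A design is \emph{$(T,\epsilon)$-accurate} if there are numbers $\rho_t\to0$, with $\rho_T\le1/4$, such that
\begin{align}
\E\norm{w^t-w^*}^2\le\rho_t\norm{w^0-w^*}^2+\epsilon,\quad\forall t\ge T. \label{eqn:acc}
\end{align}
This must hold in every dimension, for every problem satisfying Assumptions 1--3, every $w^0$, and every behavior of the faulty agents.
\end{definition}

The guarantee stated in~\cite{glv} has this form with $\rho_t=\rho^t$. We do not require geometric decay. Each agent draws $kT$ samples in the first $T$ iterations.

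\begin{theorem}\label{thm:lower}
There is $c_\alpha>0$, depending only on $\alpha$, such that every $(T,\epsilon)$-accurate design satisfies
\begin{align}
T\ge c_\alpha\,\kappa^q\quad\text{and}\quad kT\ge c_\alpha\,\kappa^{3q-2}\,\frac{\sigma^2}{\lambda^2\epsilon}. \label{eqn:lower}
\end{align}
If the weights are exponential, with any $\beta\in[0,1)$, then~\eqref{eqn:lower} holds with $q$ replaced by $1$.
\end{theorem}

The proof compares how quickly a design responds in directions of curvature $\lambda$ and of curvature $\mu$. If the two response times differ by much less than a factor $\kappa^q$, the faulty agents can hold the iterates on a periodic orbit of a suitable loss. An accurate design must therefore respond quickly in the stiff directions. This limits how much noise its average can remove, and the faulty agents turn the remaining noise into error in a flat direction.

\subsection{Fault-Tolerance of Fractional Averaging}
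For $\gamma\in[0,\gamma_*)$, define the margin $\omega=\cos(\pi\gamma)-\alpha>0$, and set
\begin{align}
\delta=\Big(\frac{\omega^2}{3072\,\kappa}\Big)^{\frac1{1+\gamma}},\quad\beta=1-\delta,\quad\tau=\frac{\omega}{64\mu}. \label{eqn:par}
\end{align}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions 1--3 hold. Run Algorithm 1 with the weights~\eqref{eqn:frac} and with $\eta=\beta\tau\delta^{-\gamma}/(n-2f)$. Then, for all $t\ge0$,
\begin{align}
\E\norm{w^t-w^*}^2\le\frac{192\,\beta^t}{\omega^2\delta}\norm{w^0-w^*}^2+\frac{10^7\delta^{2\gamma}\sigma^2}{\omega^5\,k\lambda^2}. \label{eqn:upper}
\end{align}
\end{theorem}

To match Theorem~\ref{thm:lower}, take $\gamma=\gamma_*(1-1/\log\kappa)$. Concavity of the cosine gives $\omega\ge(1-\alpha)/\log\kappa$. Hence $1/\delta=\widetilde O(\kappa^q)$ and $\delta^{2\gamma-1}=\widetilde O(\kappa^{3q-2})$. The design is $(T,\epsilon)$-accurate for
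\[T=\Big\lceil\frac1\delta\log\frac{768}{\omega^2\delta}\Big\rceil,\quad k=1+\Big\lfloor\frac{10^7\delta^{2\gamma}\sigma^2}{\omega^5\lambda^2\epsilon}\Big\rfloor,\]
which proves the informal theorem. The choice $\gamma=0$ shows in the same way that plain CGE matches the lower bound for exponential weights, up to a logarithm.

{\bf Other filters:} A filter is $(f,\nu)$-robust if its squared distance from the mean of any $n-f$ inputs is at most $\nu$ times their empirical variance. The trimmed mean and the geometric median are examples~\cite{fixing}. Suppose that $n-2f$ times the output of such a filter replaces the sum in Step S2. Then~\eqref{eqn:dev} below holds with $\alpha=0$ and with $2(\nu+\frac1{n-f})$ in place of $4$. The proof of Theorem~\ref{thm:upper} uses nothing else about the filter, so fractional averaging needs only
\[\widetilde O\big(\kappa^{2/3}+(\nu+1/n)\,\sigma^2/(\lambda^2\epsilon)\big)\]
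samples per agent. For small $\epsilon$, the factor $\kappa^{3q-2}$ thus separates CGE from these filters in the worst case, whatever weights it is given.

\section{Summary}
We have found, up to powers of $\log\kappa$, the least numbers of iterations and samples with which D-SGD, CGE and a moving average can guarantee a given error. Exponential weights do not improve on the exponents of mini-batching, and fractional weights attain the best ones. The lower bound concerns dimension-free guarantees for designs that are fixed over time, as in~\cite{glv}. It does not cover time-varying designs. Our weights use the whole history of each agent, and we have not optimized the server's memory or the constants.

\begin{thebibliography}{99}
\bibitem{glv} N. Gupta, S. Liu, and N. Vaidya. Byzantine fault-tolerant distributed machine learning using D-SGD and norm-based comparative gradient elimination (CGE). arXiv:2008.04699, 2020.
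\bibitem{karimireddy} S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.
\bibitem{resam} S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Byzantine machine learning made easy by resilient averaging of momentums. ICML, 2022.
\bibitem{poisoning} S. Farhadkhani, R. Guerraoui, N. Gupta, and R. Pinot. On the relevance of Byzantine robust optimization against data poisoning. arXiv:2405.00491, 2024.
\bibitem{ruan} B. Ruan, X. Wang, and Y.-F. Liu. Byzantine-robust distributed SGD: A unified analysis and tight error bounds. arXiv:2604.10179, 2026.
\bibitem{alistarh} D. Alistarh, Z. Allen-Zhu, and J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
\bibitem{gaucher} R. Gaucher, A. Dieuleveut, and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. arXiv:2602.03329, 2026.
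\bibitem{vtg} A. Vasin, A. Tyurin, and A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.
\bibitem{vg} A. Vasin and A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.
\bibitem{zf} G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6, 1968.
\bibitem{lrp} L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{ks} A. Kharitenko and C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv preprint, 2022.
\bibitem{gtd} B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
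\bibitem{spitzer} F. Spitzer. \emph{Principles of Random Walk}. Van Nostrand, 1964.
\bibitem{kato} T. Kato. Fractional powers of dissipative operators. \emph{J. Math. Soc. Japan}, 13, 1961.
\bibitem{fixing} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
\end{thebibliography}

\section{Appendix: Proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}}

\subsection{Preliminary Observations and Lemmas}
We absorb the step-size into the weights. Let
\[b_j=(n-2f)\eta\,a_j,\qquad \hat h_i^t=(n-2f)\eta\,h_i^t,\]
and write $\norm b^2=\sum_jb_j^2$. Define the actual step and the noise-free average by
\[u_t=w^t-w^{t+1},\qquad p_t=\sum_{j=0}^tb_j\nabla Q(w^{t-j}).\]
Then $(n-2f)u_t=\sum_{i\in I_t}\hat h_i^t$. As $a_0>0$, a faulty agent can give $\hat h_i^t$ any value.

\begin{lemma}\label{lem:cge}
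(i) There are random variables $\xi_t\ge0$ such that
\begin{align}
\norm{u_t-p_t}\le\alpha\norm{p_t}+\xi_t,\quad \E\,\xi_t^2\le4\sigma^2\norm b^2/k. \label{eqn:dev}
\end{align}
(ii) If the gradients are noise-free, the faulty agents can force $u_t=p_t+e$ whenever $e=0$ or $\norm e<\alpha\norm{p_t}$.
\end{lemma}
\begin{proof}
(i) Let $\H$ be a set of $n-f$ non-faulty agents, and write $\hat h_i^t=p_t+e_i$ for $i\in\H$. Each $e_i$ is a weighted sum of martingale differences, so $\E\norm{e_i}^2\le\sigma^2\norm b^2/k$. Suppose that CGE drops $r\le f$ agents of $\H$. It then keeps $r$ other agents, whose vectors are no longer than the dropped ones. Therefore
\[(n-2f)\norm{u_t-p_t}\le(f-r)\norm{p_t}+r\norm{p_t}+\sum_{i\in\H}\norm{e_i}.\]
Take $\xi_t=\sum_{i\in\H}\norm{e_i}/(n-2f)$, and use $n-f\le2(n-2f)$.

(ii) All $f$ faulty agents set $\hat h_i^t=e/\alpha$. If $p_t\ne0$, CGE keeps these vectors and $n-2f$ copies of $p_t$. If $p_t=0$, all the vectors vanish.
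\end{proof}

The next lemma is due to Kato~\cite{kato}. We include his short argument for the case that we need. Powers are defined by the binomial series.

\begin{lemma}\label{lem:kato}
Let $A$ be an operator on a finite-dimensional real inner product space with $\norm{I-A}<1$. Let $K=A^{-\gamma}$, where $0\le\gamma<1/2$. Then, for all $g$,
\[2\iprod{Kg}{K^*g}\ge\cos(\pi\gamma)\big(\norm{Kg}^2+\norm{K^*g}^2\big).\]
\end{lemma}
\begin{proof}
Complexify the space. For real $s\in[-1,1]$, the function $(1-z)^s$ has positive real part in the open unit disk. By von Neumann's inequality, $\re\iprod{A^sg}{g}>0$ for $g\ne0$. In the strip $|\re z|<1/2$ we thus have
\[\re\iprod{A^zg}{(A^*)^zg}=\re\iprod{A^{2\re z}g}{g}>0.\]
Hence $(A^z-(A^*)^z)(A^z+(A^*)^z)^{-1}$ is holomorphic in the strip, has norm at most $1$, and vanishes at $0$. The map $\tan(\pi z/2)$ takes the strip conformally onto the unit disk. Schwarz's lemma at $z=-\gamma$ gives
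\[\norm{Kg-K^*g}\le\tan(\pi\gamma/2)\norm{Kg+K^*g}.\]
Squaring and rearranging proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix a $(T,\epsilon)$-accurate design. The letter $C$ denotes constants that depend only on $\alpha$. For $|z|\le1$ and $c\in[\lambda,\mu]$, let
\[B(z)=\sum_{j\ge0}b_jz^j,\qquad F_c(z)=1-z+czB(z).\]
On $[0,1)$, the function $L(z)=zB(z)/(1-z)$ increases from $0$ to $\infty$. Define $z_\mu<z_\lambda$ by $cL(z_c)=1$, and put
\[\delta_c=1-z_c=cz_cB(z_c),\qquad \Gamma=\delta_\mu/\delta_\lambda.\]
One may think of $1/\delta_c$ as the response time at curvature $c$. We first reduce the theorem to a lower bound on $\Gamma$.

\begin{lemma}\label{lem:reduce}
We have
\[T\ge\frac\Gamma3\quad\text{and}\quad kT\ge\frac{\alpha^2}{3\cdot160^2}\cdot\frac{\Gamma^3}{\kappa^2}\cdot\frac{\sigma^2}{\lambda^2\epsilon}.\]
\end{lemma}
\begin{proof}
Consider $Q(w)=\lambda w^2/2$ on $\R$, with no noise and with $u_t=p_t$. This run is linear in $w^0$, so letting $w^0\to\infty$ in~\eqref{eqn:acc} shows that $|w^T|\le1/2$ when $w^0=1$. If $\lambda\sum_{j<T}b_j<1/(2T)$, induction would give $1-t/(2T)<w^t\le1$ for $1\le t\le T$, which is impossible. Therefore
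\[\delta_\lambda=\lambda z_\lambda B(z_\lambda)\ge\frac{z_\lambda^T}{2T}\ge\frac{1-T\delta_\lambda}{2T}.\]
It follows that
\begin{align}
T\ge1/(3\delta_\lambda)\ge\Gamma/3. \label{eqn:T}
\end{align}

For the second claim, assume $\sigma>0$. On $\R^2$, take $\ell(w,\mathsf z)=\lambda\norm w^2/2+\sigma\mathsf z\,w_2$ with $\mathsf z$ standard normal, and start at $w^0=w^*=0$. Exactly $f$ agents are faulty. Choose $t_0\ge T$ with $\sum_{j\le t_0}b_j^2\ge\norm b^2/4$, and let $s=\sigma\norm b/(2\sqrt k)$.

Let $\varrho_t$ be the $f$-th largest absolute value among the second coordinates of the non-faulty vectors $\hat h_i^t$. At least $n-2f+1\ge(n-f)/2+1$ of these coordinates lie in $[-\varrho_t,\varrho_t]$. So at least a quarter of their pairwise differences are at most $2\varrho_t$ in absolute value. For $t\ge t_0$, each difference is a centered normal variable of variance at least $2s^2$. Markov's inequality gives $\Pr(\varrho_t\le r)\le8r/(\sqrt\pi s)$. Hence $\varrho_t>0$ almost surely, and the choice $r=s/10$ gives $\E\varrho_t\ge s/20$.

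The faulty agents set $\hat h_i^t=0$ for $t<t_0$, and $\hat h_i^t=(-\varrho_t/2,0)$ afterwards. From $t_0$ on, CGE keeps all of them. The first coordinate $x_t$ of $w^t$ vanishes for $t\le t_0$, and then obeys
\[x_{t+1}=x_t-\lambda\sum_{j\le t}b_jx_{t-j}+\frac{\alpha\varrho_t}{2}.\]
By~\eqref{eqn:acc}, $|\E x_t|\le\sqrt\epsilon$. Passing to generating functions,
\[F_\lambda(z)\sum_{t>t_0}(\E x_t)z^t=\frac\alpha2\sum_{t>t_0}(\E\varrho_{t-1})z^t,\quad 0<z<1.\]
At $z=z_\lambda$ we have $F_\lambda=2\delta_\lambda$, so $2\delta_\lambda\sqrt\epsilon\ge\alpha s/40$. That is,
\begin{align}
k\epsilon\ge\alpha^2\sigma^2\norm b^2/(160\,\delta_\lambda)^2. \label{eqn:k}
\end{align}
Finally, the Cauchy--Schwarz inequality gives $\delta_\mu/\mu\le B(z_\mu)\le\norm b/\sqrt{\delta_\mu}$. Thus $\norm b^2\ge\delta_\mu^3/\mu^2$. Substitute this in~\eqref{eqn:k} and multiply by the first inequality in~\eqref{eqn:T}.
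\end{proof}

It remains to show that $\Gamma\ge\kappa^q/C$, and that $\Gamma\ge\kappa/C$ for exponential weights. Only noise-free problems are needed. For $|\zeta|=1$ and $y,r\in\C$, define
\[\Phi_\zeta(y,r)=|F_\lambda(\zeta)y+F_\mu(\zeta)r|^2-\alpha^2|B(\zeta)|^2|\lambda y+\mu r|^2.\]

\begin{lemma}\label{lem:orbit}
Let $N\ge2$, and let $(\zeta_l,y_l,r_l)$, $1\le l\le m$, be complex triples with $\zeta_l^N=1$. Suppose that
\[D_j:=\sum_l\re\big(\bar r_l(1-\zeta_l^j)y_l\big)\ge0\quad\text{for all integers }j.\]
Then $\Phi:=\sum_l\Phi_{\zeta_l}(y_l,r_l)\ge0$.
\end{lemma}
\begin{proof}
Suppose that $\Phi<0$. In $\C^m\cong\R^{2m}$, define for every integer $t$
\begin{align*}
\mathbf y_t&=(\zeta_l^{-t}y_l)_l,&\mathbf r_t&=(\zeta_l^{-t}r_l)_l,\\
\mathbf x_t&=\mathbf y_t+\mathbf r_t,&\mathbf g_t&=\lambda\mathbf y_t+\mu\mathbf r_t,\\
\mathbf u_t&=\mathbf x_t-\mathbf x_{t+1},&\mathbf p_t&=\textstyle\sum_{j\ge0}b_j\mathbf g_{t-j}.
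\end{align*}
The norms of $\mathbf u_t$, $\mathbf p_t$ and $\mathbf u_t-\mathbf p_t$ do not depend on $t$, and
\begin{align}
\norm{\mathbf u_t-\mathbf p_t}^2-\alpha^2\norm{\mathbf p_t}^2=\Phi<0. \label{eqn:slack}
\end{align}
In particular $\mathbf u_t\ne0$. After scaling all the $y_l$ and $r_l$, we may assume that $\norm{\mathbf u_t}>2\sqrt\epsilon$.

We now build a loss for this orbit. Let $\mathcal P$ be the convex hull of the points $\mathbf r_t$. Since $\iprod{\mathbf r_t}{\mathbf y_t}$ is constant in $t$,
\[\iprod{\mathbf x_t-\mathbf r_t}{\mathbf r_t-\mathbf r_s}=\iprod{\mathbf r_s}{\mathbf y_s-\mathbf y_t}=D_{s-t}\ge0.\]
So the projection $\Pi$ onto $\mathcal P$ sends $\mathbf x_t$ to $\mathbf r_t$. Let
\[Q_0(w)=\frac\lambda2\norm w^2+(\mu-\lambda)\max_{v\in\mathcal P}\Big(\iprod vw-\frac{\norm v^2}2\Big).\]
Its gradient is $\lambda w+(\mu-\lambda)\Pi w$. Hence $Q_0$ satisfies Assumptions 2 and 3, and $\nabla Q_0(\mathbf x_t)=\mathbf g_t$.

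The algorithm starts with an empty history, so along the orbit it forms $\tilde{\mathbf p}_t=\sum_{j=0}^tb_j\mathbf g_{t-j}$ in place of $\mathbf p_t$. The difference tends to $0$. By~\eqref{eqn:slack}, $\norm{\mathbf u_t-\tilde{\mathbf p}_t}<\alpha\norm{\tilde{\mathbf p}_t}$ for all but finitely many $t$.

One extra coordinate handles the exceptions. Let $p_t'$ be the steps of the run on $cw^2/2$ that starts at $1$ and has $u_t=p_t$. Each $p_t'$ is a polynomial in $c$ with linear coefficient $b_0+\cdots+b_t>0$. We can thus fix $c\in[\lambda,\mu]$ with $p_t'\ne0$ for all $t$. For large enough $J$,
\[\norm{\mathbf u_t-\tilde{\mathbf p}_t}<\alpha\norm{(\tilde{\mathbf p}_t,\,Jp_t')},\quad\forall t\ge0.\]
Run the algorithm on $Q(w,w')=Q_0(w)+cw'^2/2$ from $(\mathbf x_0,J)$. By Lemma~\ref{lem:cge}(ii) and induction, the faulty agents can force the step $(\mathbf u_t,Jp_t')$ in every iteration. Then $\limsup_t\norm{w^t-w^*}\ge\norm{\mathbf u_0}/2>\sqrt\epsilon$, which contradicts~\eqref{eqn:acc}.
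\end{proof}

By duality, the absence of these orbits yields a multiplier.

\begin{lemma}\label{lem:mult}
There is a function $M(\zeta)=m_0-\sum_{j\in\mathbb Z\setminus\{0\}}m_j\zeta^j$, with all $m_j\ge0$ and $\sum_{j\ne0}m_j\le m_0$, such that
\begin{align}
\Phi_\zeta(y,r)\ge2\re\big(\bar rM(\zeta)y\big) \label{eqn:mult}
\end{align}
for all $|\zeta|=1$ and $y,r\in\C$.
\end{lemma}
\begin{proof}
Fix $N\ge2$. The vectors $(\Phi,D_1,\ldots,D_{N-1})$ arising from all finite lists of triples with $\zeta_l^N=1$ form a convex cone. By Lemma~\ref{lem:orbit}, this cone misses the open orthant $\{\Phi<0,\ D_j>0\ \forall j\}$. Separation gives nonnegative numbers $c_0,\ldots,c_{N-1}$, not all zero, with $c_0\Phi\ge2\sum_{j\ge1}c_jD_j$ on the cone. The triple $(e^{2\pi i/N},1,1)$ has $D_1,\ldots,D_{N-1}>0$, so $c_0>0$. Normalize $c_0=1$. Then~\eqref{eqn:mult} holds at the $N$-th roots of unity for $M_N(\zeta)=\sum_{j\ge1}c_j(1-\zeta^j)$.

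Taking $|y|=|r|=1$ with suitable phases shows that $|M_N|$ is bounded at these roots, uniformly in $N$. So is its mean over the roots, which is $\sum_{j\ge1}c_j$. Re-index the coefficients by their residues in $(-N/2,N/2]$. Along a subsequence of $N$, each $c_j$ with $j\ne0$ tends to some $m_j$, and their sum tends to some $m_0$. By Fatou's lemma, $m_0\ge\sum_{j\ne0}m_j$.

Fix $y$ and $r$. The discrete Fourier coefficients of the nonnegative functions $\Phi_\zeta-2\re(\bar rM_Ny)$ converge to the Fourier coefficients of the continuous function $\Phi_\zeta-2\re(\bar rMy)$. The latter function therefore has nonnegative Fej\'er means, and so it is nonnegative.
\end{proof}

In~\eqref{eqn:mult}, take $y,r\ge0$ with $y+r=1$ and $\lambda y+\mu r=c$. As $\re M\ge0$, we obtain
\begin{align}
|F_c(\zeta)|\ge\alpha c\,|B(\zeta)|,\quad|\zeta|=1,\ c\in[\lambda,\mu]. \label{eqn:gain}
\end{align}
A zero of $F_c$ on the circle would be a zero of $B$, hence equal to $1$, whereas $B(1)>0$. There is no zero inside the disk either. Indeed, the run on $cw^2/2$ with $w^0=1$ and $u_t=p_t$ is bounded by~\eqref{eqn:acc}, and it satisfies $F_c(z)\sum_tw^tz^t=1$.

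Thus $\log F_c$, normalized by $\log F_c(0)=0$, is holomorphic in the disk, is continuous on its closure, and has real Taylor coefficients. Every convex combination of $F_\lambda$ and $F_\mu$ is some $F_c$. Consequently, on the closed disk,
\begin{align}
G:=F_\lambda/F_\mu\notin(-\infty,0]. \label{eqn:G}
\end{align}

\begin{lemma}\label{lem:ratio}
$\Gamma^{1+\gamma_*}\ge\kappa/C$.
\end{lemma}
\begin{proof}
Let $V_c(z)=\alpha czB(z)/F_c(z)$. On the circle, $|V_c|\le1$ by~\eqref{eqn:gain}, and we define $W=M/(F_\lambda\overline{F_\mu})$. With $Y=F_\lambda y$ and $R=F_\mu r$, inequality~\eqref{eqn:mult} becomes
\begin{align}
|Y+R|^2-|V_\lambda Y+V_\mu R|^2\ge2\re(WY\bar R) \label{eqn:W}
\end{align}
for all $Y,R\in\C$.

\emph{Step 1: the modulus and argument of $W$.} First take $(Y,R)=(1,-1)$, and then take $|Y|=|R|=1$ with $WY\bar R=|W|$. This gives
\begin{align}
\tfrac12|V_\mu-V_\lambda|^2\le\re W\le|W|\le2. \label{eqn:mod}
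\end{align}
Let $\theta=\arcsin\alpha$, so that $\pi\gamma_*=\pi/2-\theta$. Put $\Delta=|V_\lambda|+|V_\mu-\alpha|\le3$. For $Y=-e^{\pm i\theta}\cos\theta$ and $R=1$ we have $|Y+R|=\alpha$. Hence~\eqref{eqn:W} gives
\[2\cos\theta\,\re(We^{\pm i\theta})\ge|V_\lambda Y+V_\mu|^2-\alpha^2\ge-2\alpha\Delta.\]
If $\Delta\le\alpha/2$, then $|W|\ge\alpha^2/8$ by~\eqref{eqn:mod}. In that case $\cos(|\arg W|+\theta)\ge-C\Delta$, and so $|\arg W|\le\pi\gamma_*+C\Delta$. If $\Delta>\alpha/2$, the same bound follows from $|\arg W|\le\pi/2$.

The identities $V_\lambda=V_\mu/(\kappa G)$ and $\alpha-V_\mu=G(\alpha-V_\lambda)$ show that $\Delta\le|\kappa G|^{-1}+2|G|$. Also $\Delta\le3\Delta^{1/4}$. Therefore, wherever $W\ne0$,
\begin{align}
|\arg W|\le\pi\gamma_*+C\Psi,\quad\Psi:=|G|^{1/4}+|\kappa G|^{-1/4}. \label{eqn:arg}
\end{align}

\emph{Step 2: the logarithm of $M$.} The function $V_\mu-V_\lambda$ is holomorphic in the disk and continuous on its closure, and
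\begin{align}
(V_\mu-V_\lambda)(z_\lambda)=\alpha\Big(\frac\kappa{1+\kappa}-\frac12\Big)\ge\frac\alpha4. \label{eqn:gap}
\end{align}
Hence $\log|V_\mu-V_\lambda|$ is integrable on the circle. By~\eqref{eqn:mod}, so are the principal logarithms of $W$ and $M$. Almost everywhere,
\begin{align}
\log M=\log W+\log F_\lambda+\overline{\log F_\mu}. \label{eqn:log}
\end{align}
To see this, note that the two sides differ by $i(\arg M-\arg W-\arg G)$, which is a multiple of $2\pi i$. Its modulus is less than $2\pi$, because $\re M\ge0$, $\re W\ge0$ and~\eqref{eqn:G} holds.

Write $M=m_0(1-U)$, where $U$ has nonnegative Fourier coefficients with sum at most $1$. For $0<s<1$, the function $\log(1-sU)=-\sum_{j\ge1}s^jU^j/j$ has nonpositive Fourier coefficients. Since $s|1-U|\le|1-sU|\le2$, dominated convergence applies as $s\to1$. So every Fourier coefficient of $\log M$ with nonzero index is nonpositive.

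\emph{Step 3: a test function.} Integrals without limits are averages over the circle. Let
\[H(\zeta)=\frac1{1-z_\lambda\zeta}-\frac1{1-z_\mu\zeta}=\sum_{j\ge1}(z_\lambda^j-z_\mu^j)\zeta^j.\]
Its coefficients are positive, so $\int H\log M\le0$. Moreover $\int H\log F_\lambda=0$, and
\[\int H\,\overline{\log F_\mu}=\log\frac{F_\mu(z_\lambda)}{F_\mu(z_\mu)}=\log\frac{1+\kappa}{2\Gamma}.\]
Substituting in~\eqref{eqn:log} and taking real parts, we obtain
\begin{align}
\log\frac{1+\kappa}{2\Gamma}\le-\int\re H\,\log|W|+\int|\im H|\,|\arg W|. \label{eqn:test}
\end{align}

\emph{Step 4: the two integrals.} For $z\in(0,1)$, let $P_z(\zeta)=(1-z^2)/|1-z\zeta|^2$ be the Poisson kernel. Then $\re H=(P_{z_\lambda}-P_{z_\mu})/2$. By~\eqref{eqn:mod}, $\int P_{z_\mu}\log|W|\le\log2$. Since $\log|V_\mu-V_\lambda|$ is subharmonic,~\eqref{eqn:mod} and~\eqref{eqn:gap} give $\int P_{z_\lambda}\log|W|\ge\log(\alpha^2/32)$. So the first term on the right of~\eqref{eqn:test} is at most $C$.

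For $\zeta=e^{i\phi}$, the imaginary part of $1/(1-z\zeta)$ is $\sin\phi/(z+z^{-1}-2\cos\phi)$. It has the sign of $\sin\phi$. Its modulus increases with $z$ and has average $\frac1\pi\log\frac{1+z}{1-z}$. Therefore
\begin{align}
\int|\im H|\le\frac1\pi\log(2\Gamma). \label{eqn:imH}
\end{align}

We finally bound the contribution of $\Psi$. By~\eqref{eqn:G}, $|G^{\pm1/4}|\le\sqrt2\re G^{\pm1/4}$, and the right side is harmonic. Hence $\int P_z\Psi\le\sqrt2\,\Psi(z)$. For $z\in[z_\mu,z_\lambda]$ we have $G=(1+\lambda L)/(1+\mu L)$ and $\lambda L\le1\le\mu L$. As $zB(z)$ is increasing,
\[G(z)\le\frac2{\mu L(z)}\le\frac{2(1-z)}{\delta_\mu},\quad\frac1{\kappa G(z)}\le2\lambda L(z)\le\frac{2\delta_\lambda}{1-z}.\]
Differentiating $1/(1-z\zeta)$ in $z$ shows that $|H|\le\int_{z_\mu}^{z_\lambda}P_z\frac{dz}{1-z}$. Consequently
\begin{align}
\int|H|\,\Psi\le\sqrt2\int_{z_\mu}^{z_\lambda}\frac{\Psi(z)\,dz}{1-z}\le8\cdot2^{3/4}. \label{eqn:Psi}
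\end{align}
Substituting~\eqref{eqn:arg},~\eqref{eqn:imH} and~\eqref{eqn:Psi} in~\eqref{eqn:test} gives $\log(\kappa/\Gamma)\le\gamma_*\log\Gamma+C$, as required.
\end{proof}

Lemmas~\ref{lem:reduce} and~\ref{lem:ratio} prove~\eqref{eqn:lower}.

{\bf Exponential weights:} Here $B(z)=b_0/(1-\beta z)$. Let $s=\mu b_0$. At $\zeta=e^{i\phi}$ and $c=\mu$, inequality~\eqref{eqn:gain} reads
\[\big|s-(1+\beta)(1-\cos\phi)-i(1-\beta)\sin\phi\big|\ge\alpha s.\]
As $F_\mu$ has no zero on $[-1,0]$, we have $F_\mu(-1)=2-s/(1+\beta)>0$. So we can choose $\phi$ with $(1+\beta)(1-\cos\phi)=s$. Then $\sin^2\phi\le2s$, which gives $s\le2(1-\beta)^2/\alpha^2$.

Next, $\delta_\mu^2\le\delta_\mu(1-\beta z_\mu)=sz_\mu$. This implies both $\delta_\mu\le\sqrt s$ and $1/z_\mu\le s+2$. Therefore
\[\frac\kappa\Gamma=\frac{z_\lambda B(z_\lambda)}{z_\mu B(z_\mu)}\le\frac{1-\beta z_\mu}{z_\mu(1-\beta)}\le(s+2)\Big(1+\frac{\sqrt s}{1-\beta}\Big)\le C.\]
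Lemma~\ref{lem:reduce} now gives~\eqref{eqn:lower} with $q$ replaced by $1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix a horizon $N\ge0$. The argument is pathwise until its last paragraph. Let $x_t=w^t-w^*$ and $g_t=\nabla Q(w^t)$. On sequences indexed by $0,\ldots,N$, we use the inner product
\[\iprod xy=\sum_{t=0}^N\beta^{N-t}\iprod{x_t}{y_t}.\]
Norms and adjoints of sequences and operators refer to it. Let $S$ be the delay, $(Sx)_t=x_{t-1}$, where entries of negative index are zero. Then $\norm{\beta S}\le\sqrt\beta$. By~\eqref{eqn:par}, $\beta>0.99$, so $\norm S\le\sqrt2$. Put
\[A=I-\beta S,\qquad K=A^{-\gamma},\qquad M=KA=A^{1-\gamma}.\]
Our choice of weights and step-size means that $p=\beta\tau Kg$.

\emph{Step 1: convexity.} Write $(1-z)^{1-\gamma}=1-\sum_{j\ge1}c_jz^j$, where $c_j\ge0$ and $\sum_jc_j=1$. Then $M=\sum_jc_j(I-\beta^jS^j)$.

Suppose that vectors $r_t,y_t$ and numbers $\psi_t\ge0$ vanish for $t<0$, and satisfy $\psi_t-\psi_s\le\iprod{r_t}{y_t-y_s}$ for all $s\le t$. Combining the cases $s=t-j$ and $s=-1$ gives
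\[\iprod{r_t}{y_t-\beta^jy_{t-j}}\ge\psi_t-\beta^j\psi_{t-j}.\]
With weights $\beta^{N-t}$, the right side telescopes to a nonnegative sum. Hence $\iprod r{My}\ge0$.

Let $q_t=Q(w^t)-Q(w^*)$. By strong convexity, the hypothesis holds for
\[(r_t,y_t,\psi_t)=\big(g_t-\lambda x_t,\ x_t,\ q_t-\tfrac\lambda2\norm{x_t}^2\big).\]
Convexity and smoothness give the standard inequality $q_s\ge q_t+\iprod{g_t}{x_s-x_t}+\norm{g_s-g_t}^2/(2\mu)$, where negative indices stand for $w^*$. So the hypothesis also holds for
\[(r_t,y_t,\psi_t)=\big(g_t,\ x_t-g_t/\mu,\ q_t-\tfrac1{2\mu}\norm{g_t}^2\big).\]
Thus $\iprod g{Mx}$ is at least $\lambda\iprod x{Mx}$, and at least $\iprod g{Mg}/\mu$.

Now $\norm{I-M}\le\sum_jc_j\beta^{j/2}=1-(1-\sqrt\beta)^{1-\gamma}\le1-\delta^{1-\gamma}/2$. It follows that $\iprod x{Mx}\ge\delta^{1-\gamma}\norm x^2/2$ and $\iprod g{Mg}\ge\norm{M^*g}^2/2$. By~\eqref{eqn:par}, $48\delta^{1+\gamma}=\lambda\tau\omega$. Averaging the two lower bounds, we obtain
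\begin{align}
\iprod g{Mx}\ge\frac{12\delta^2}{\tau\omega}\norm x^2+\frac{\norm{M^*g}^2}{4\mu}. \label{eqn:cvx}
\end{align}

\emph{Step 2: the filter.} Define
\[v=\frac u{\beta\tau},\quad\chi=\frac{\norm\xi}{\beta\tau},\quad Z=\big(\norm{Kg}^2+\norm{K^*g}^2\big)^{1/2}.\]
By~\eqref{eqn:dev}, $\norm{v-Kg}\le\alpha\norm{Kg}+\chi$. Together with Lemma~\ref{lem:kato} and $\omega=\cos(\pi\gamma)-\alpha$, this gives
\begin{align}
\iprod{K^*g}{v}\ge\frac\omega2Z^2-Z\chi,\qquad\norm v\le2Z+\chi. \label{eqn:filter}
\end{align}

\emph{Step 3: the update.} Let $x^\circ=(x_0,0,\ldots,0)$. Step S2 of the algorithm says that
\begin{align}
Ax=x^\circ+\delta Sx-\tau\beta Sv. \label{eqn:dyn}
\end{align}
Take the inner product with $K^*g$, and use $\beta S=I-A$. Then
\[\iprod g{Mx}=\iprod{K^*g}{x^\circ+\delta Sx-\tau v}+\tau\iprod{M^*g}{v}.\]
The last term is at most $\norm{M^*g}^2/(4\mu)+\mu\tau^2\norm v^2$, and $\mu\tau=\omega/64$. Let $D=\norm{x^\circ}+\sqrt2\,\delta\norm x+\tau\chi$. From~\eqref{eqn:cvx} and~\eqref{eqn:filter},
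\[\frac{12\delta^2}{\tau\omega}\norm x^2+\frac{\tau\omega}2Z^2\le ZD+\frac{\tau\omega}{64}\big(8Z^2+2\chi^2\big).\]
We have $ZD\le\tau\omega Z^2/4+D^2/(\tau\omega)$ and $D^2\le3\norm{x^\circ}^2+6\delta^2\norm x^2+3\tau^2\chi^2$. Substituting these and multiplying by $\tau\omega$ yields
\begin{align}
6\delta^2\norm x^2+\frac{(\tau\omega Z)^2}8\le\mathcal E:=3\norm{x^\circ}^2+4\tau^2\chi^2. \label{eqn:energy}
\end{align}

\emph{Step 4: the last iterate.} By~\eqref{eqn:filter},~\eqref{eqn:dyn} and~\eqref{eqn:energy},
\[\norm{Ax}\le D+2\tau Z\le8\sqrt{\mathcal E}/\omega.\]
Since $x_N=\sum_t\beta^{N-t}(Ax)_t$, the Cauchy--Schwarz inequality gives
\[\norm{x_N}^2\le\frac{\norm{Ax}^2}\delta\le\frac{64}{\omega^2\delta}\big(3\beta^N\norm{x_0}^2+5\norm\xi^2\big).\]

By~\eqref{eqn:dev}, $\E\norm\xi^2\le4\sigma^2\norm b^2/(k\delta)$. Also,
\[b_j\le\tau\prod_{i=1}^j\Big(1-\frac{1-\gamma}i\Big)\le\tau(j+1)^{\gamma-1}.\]
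Hence $\norm b^2\le2\tau^2/(1-2\gamma)\le\pi\tau^2/\omega$, where we used $\omega\le\cos(\pi\gamma)\le\pi(1-2\gamma)/2$. Take expectations and substitute $\tau/\delta=48\delta^\gamma/(\lambda\omega)$. As $320\cdot4\pi\cdot48^2<10^7$, this proves~\eqref{eqn:upper}. \qed

\end{document}
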